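# Tight Bounds for Regret Ratio Minimization with Fewer Solutions than Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret ratio minimization (RRM) asks for $k$ feasible sets that together approximate every nonnegative combination of $d$ submodular objectives. The HS-RRM algorithm of Wang, Zheng, and Meng (2023) accepts $k<d$, but its worst-case bound is asymptotic in $k$ for fixed $d$ and gives no information in that range. We determine what is possible for $k\le d$ when the objectives are monotone and each solution has at most $r$ items. If $kr<d$, the worst-case maximum regret ratio is $1$. If $kr\ge(1+\varepsilon)d$ for a fixed $\varepsilon>0$, it is

$$1-\Theta\Big(\min\Big\{\frac{k}{d\log 2k},\ \frac1{\sqrt d}\Big\}\Big).$$

The lower bound is unconditional and holds for modular objectives. Its logarithmic factor comes from harmonic weights on a sparse random hypergraph. The matching algorithm is deterministic and runs in time $d^{O(\min\{k,\sqrt d\})}\mathrm{poly}(n)$ on $n$ items.

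## Introduction

Many selection tasks in machine learning are described by several submodular functions at once. In group-fair influence maximization, for example, every community contributes its own objective (Tsang et al. 2019). If the relative importance of the objectives is unknown, one can prepare a short list $\mathcal S$ of solutions and let the user choose. The *maximum regret ratio* (MRR) of $\mathcal S$ is the largest fraction of the optimum that a user can lose in this way, over all nonnegative weightings of the objectives. Soma and Yoshida (2017) introduced the problem of minimizing it subject to $|\mathcal S|\le k$.

Earlier guarantees concern lists at least as long as the number $d$ of objectives. Given an $\alpha$-approximate oracle for a single objective, Soma and Yoshida reach MRR $1-\alpha/d$ with $d$ solutions. For fixed $d$, Feng and Qian (2021) reach $1-\alpha+O((k-d)^{-1/(d-1)})$. Wang, Zheng, and Meng (2023) double the exponent with their HS-RRM algorithm and prove a lower bound of $\Omega(k^{-2/(d-1)})$.

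A list meant for a person is short, however, while the number of communities may be large. Wang, Zheng, and Meng name the case $k<d$ as a gap in earlier work, and HS-RRM does accept such inputs. We ask what can be guaranteed in this case, by HS-RRM or by any other method.

### Our Results

We consider monotone submodular objectives, a cardinality constraint $r$, and $1\le k\le d$. Let $1-h(k,d,r)$ be the worst-case value of the optimal MRR. For fixed $\varepsilon>0$, we prove the following.

| Range | $h(k,d,r)$ |
|---|---|
| $kr<d$ | $0$ |
| $kr\ge(1+\varepsilon)d$ and $k\le\sqrt d\log d$ | $\Theta\big(k/(d\log 2k)\big)$ |
| $kr\ge(1+\varepsilon)d$ and $\sqrt d\log d\le k\le d$ | $\Theta(1/\sqrt d)$ |

Giving each objective an equal share of the list suggests the rate $k/d$. Our main construction shows that this rate is unattainable: a factor $\log k$ is lost for every $r$, even with modular objectives and unlimited computation (Theorem 2). A new algorithm, CO-RRM, shows that nothing more is lost until the rate reaches $1/\sqrt d$ (Theorem 1). Hence, when $kr\ge(1+\varepsilon)d$, a list of $\sqrt d\log d$ solutions has the same worst-case guarantee as a list of $d$ solutions, up to a constant factor in $h$.

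By contrast, HS-RRM can have MRR $1$ for every $k<d$ and every $r$, even with an exact oracle (Proposition 1). Our bounds also give the best factor within which every monotone norm can be approximated by the maximum of $k\le d$ nonnegative linear functions (Corollary 1).

### Additional Related Work

Regret ratios originate in database research (Nanongkai et al. 2010). Related notions include convex approximation sets (Helfrich, Ruzika, and Thielen 2023) and portfolios for conic combinations (Gupta, Moondra, and Singh 2025). Both lines of work aim at nearly the accuracy of the single-objective oracle and allow lists of size exponential in $d$.

The closest geometric result is due to Barvinok (2014). Every compact subset of $\mathbb R^d$ contains $O(d)$ points that preserve the maximum absolute value of each linear function within a factor $O(\sqrt d)$. Thus $O(d)$ solutions with MRR $1-\Omega(1/\sqrt d)$ always exist. We know of no earlier worst-case bound of this kind for $k<d$.

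Our algorithm borrows the idea of coalitions with proportional budgets from work on the core in committee selection (Jiang, Munagala, and Wang 2020). Local search on Nash welfare was used in that area by Fain, Munagala, and Shah (2018). There all agents share one outcome, whereas our coalitions must fit into separate solutions. Sums of truncated objectives go back to Krause et al. (2008). Our lower bounds use the polynomial designs of Nisan and Wigderson (1994) and the expansion of random hypergraphs. Balcan and Harvey (2011) used expansion for lower bounds on learning submodular functions.

## Preliminaries

Write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. For a vector $\boldsymbol x$ and an index set $A$, let $\boldsymbol x(A)=\sum_{i\in A}x_i$.

An *instance* consists of a ground set $V$ of size $n$, the family $\mathcal I=\{X\subseteq V:|X|\le r\}$, and nonnegative monotone submodular functions $f_1,\dots,f_d$ on $2^V$. We assume $r\le n$, since otherwise $\{V\}$ has no regret. Let $F(X)=(f_1(X),\dots,f_d(X))$ and $f_{\boldsymbol w}(X)=\langle\boldsymbol w,F(X)\rangle$. The *happiness ratio* of $\mathcal S\subseteq\mathcal I$ is

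$$hr(\mathcal S)=\inf_{\boldsymbol w}\frac{\max_{Y\in\mathcal S}f_{\boldsymbol w}(Y)}{\max_{X\in\mathcal I}f_{\boldsymbol w}(X)},$$

where $\boldsymbol w$ ranges over the vectors of $\mathbb R^d_+$ with a positive denominator. The MRR of $\mathcal S$ is $1-hr(\mathcal S)$.

**Definition 1.** The quantity $h(k,d,r)$ is the infimum, over all instances with $d$ objectives and constraint $r$, of $\max_{|\mathcal S|\le k}hr(\mathcal S)$.

Throughout, $1\le k\le d$ and

$$\Lambda=\sqrt d+\frac dk\ln 2k,\qquad\text{so that}\qquad \frac1\Lambda\le\min\Big\{\frac{k}{d\ln 2k},\frac1{\sqrt d}\Big\}\le\frac2\Lambda .$$

For the algorithm we may assume $f_i(\emptyset)=0$, because adding constants back to the objectives cannot decrease $hr$. We may also replace an identically zero objective by a copy of a nonzero one, which leaves the family $\{f_{\boldsymbol w}\}$ unchanged. Let $u_i$ be an item maximizing $f_i(\{u\})$, and let $m_i=f_i(\{u_i\})>0$. By subadditivity, $f_i(X)\le rm_i$ for all $X\in\mathcal I$.

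We use the theorem of Nemhauser, Wolsey, and Fisher (1978): for a monotone submodular $g$ with $g(\emptyset)=0$, the greedy algorithm returns $Z\in\mathcal I$ with $g(Z)\ge(1-1/e)\max_{X\in\mathcal I}g(X)$.

## The CO-RRM Algorithm

We first describe the algorithm and then prove its guarantee. In this section $kr>d$.

### Algorithm Description

The $k$ solutions have room for $kr$ items in total, and each objective is given an equal share of this room. Objectives that like the same feasible set form a coalition and pool their shares to buy part of that set.

A *share function* is a nondecreasing $\phi:[d]\to\mathbb R_{>0}$ for which $\phi(l)/l$ is nonincreasing. A *coalition structure* is a partition of $[d]$ into groups $G$, each holding a set $Z_G\in\mathcal I$. The *value* of an objective $i\in G$ is $v_i=\phi(|G|)f_i(Z_G)$. We set

$$\sigma=1-\frac d{kr},\quad\theta=\frac\sigma6,\quad t=\min\{k,\lceil\sqrt d\rceil\},\quad\phi_2(l)=\frac{\theta kl}{d},\quad\phi_1(l)=\min\{1,\phi_2(l)\}.$$

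Both $\phi_1$ and $\phi_2$ are share functions, and we build one structure for each. The first handles the few objectives on which a competing solution is exceptionally good. The second handles all the others.

**Procedure Stabilize$(\phi)$**

1. Start with the groups $\{i\}$, where $Z_{\{i\}}=\{u_i\}$.
2. For each $L\subseteq[d]$ with $1\le|L|\le t$, run the greedy algorithm on the monotone submodular function
$$g_L(X)=\sum_{i\in L}\min\Big\{1,\frac{\phi(|L|)f_i(X)}{90\,v_i}\Big\}.$$
3. If no run returns a set $Z$ with $g_L(Z)\ge0.6|L|$, output the current structure.
4. Otherwise, take such a pair $(L,Z)$ and let $G=\{i\in L:\phi(|L|)f_i(Z)\ge22.5\,v_i\}$. Remove the members of $G$ from their groups, which keep their sets. Create the group $G$ with $Z_G=Z$, update the values, and go to Step 2.

**Algorithm 1: CO-RRM**

1. Compute $\mathcal P_1=$ Stabilize$(\phi_1)$ and $\mathcal P_2=$ Stabilize$(\phi_2)$.
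2. For each group $G$ of either structure, shrink $Z_G$ to $Z'_G$ by Lemma 2 below, with $p=\phi_1(|G|)$.
3. Form a list of items, with repetitions allowed: first $u_1,\dots,u_d$, then each $Z'_G$ as a contiguous block.
4. Cut the list after every $r$ positions. Return the item sets $Y_1,\dots,Y_k$ of the segments, padded with empty sets if necessary.

### Theoretical Analysis

We first show that no feasible set can greatly exceed the values of many objectives at once.

**Lemma 1.** *Stabilize$(\phi)$ performs Step 4 at most $d\ln(dr)$ times. At termination, for every $X\in\mathcal I$ and $l\in[t]$, the $l$-th largest of the ratios $f_i(X)/v_i$ is less than $90/\phi(l)$.*

*Proof.* Consider the potential $\Phi=\sum_i\ln v_i$. In Step 4, each $i\in L\setminus G$ contributes less than $1/4$ to $g_L(Z)$. Hence $0.6|L|\le|G|+|L|/4$, which gives $|G|\ge|L|/3$ and $\phi(|G|)\ge\phi(|L|)/3$. The value of each member of $G$ is therefore multiplied by at least $7.5>e^2$, and these members add at least $2|G|$ to $\Phi$.

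Suppose an old group of size $a$ loses $b<a$ members. Its remaining members lower $\Phi$ by

$$(a-b)\ln\frac{\phi(a)}{\phi(a-b)}\le(a-b)\ln\frac a{a-b}\le b.$$

These losses sum to at most $|G|$, so $\Phi$ increases by at least $|G|\ge1$. Initially $v_i=\phi(1)m_i$, and at all times $v_i\le\phi(d)rm_i\le dr\,\phi(1)m_i$. This bounds the number of updates.

Now suppose that a set $L$ of $l\le t$ objectives has all ratios at least $90/\phi(l)$. Then $g_L(X)=l$, so the greedy algorithm finds a set of value at least $(1-1/e)l>0.6\,l$. The procedure would not have stopped. ∎

Next, we turn a fractional share of a set into actual items.

**Lemma 2.** *Given $G\subseteq[d]$, $Z\in\mathcal I$ and $p\in(0,1]$, one can find in deterministic polynomial time a set $Z'\subseteq Z$ with $|Z'|\le2pr+\theta|G|$ such that every $i\in G$ satisfies*

$$f_i(Z')\ge\tfrac12\,pf_i(Z)\qquad\text{or}\qquad m_i\ge\tfrac\theta4\,pf_i(Z).$$

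*If $p=1$, we take $Z'=Z$.*

*Proof.* The case $p=1$ is immediate. Otherwise, order $Z$ arbitrarily and let $a_i(u)$ be the marginal gain in $f_i$ of $u$ over its predecessors. Extend $a_i$ additively to subsets of $Z$. By monotonicity and submodularity,

$$0\le a_i(u)\le m_i,\qquad a_i(Z)=f_i(Z),\qquad a_i(A)\le f_i(A)\quad(A\subseteq Z).$$

Let $\mu_i=pf_i(Z)$. Only the objectives in $G'=\{i\in G:m_i<\theta\mu_i/4\}$ need attention. Define

$$\Psi(A)=|A|+4\sum_{i\in G'}\Big(\frac{a_i(A)}{\mu_i}-1\Big)^2 .$$

If $A$ contains each item of $Z$ independently with probability $p$, then $a_i(A)$ has mean $\mu_i$ and variance at most $m_i\mu_i$. Thus $\mathbb E\Psi(A)\le pr+\theta|G|$. Since $\Psi$ is quadratic in the indicator variables, the method of conditional expectations finds a set $A$ with $\Psi(A)\le pr+\theta|G|$.

Let $U=\{i\in G':a_i(A)<\mu_i/2\}$. Each member of $U$ contributes more than $1$ to $\Psi(A)$, so $|A|+|U|\le pr+\theta|G|$. Consider the linear program

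$$\min\Big\{\sum_{u\in Z}x_u:\ \boldsymbol x\in[0,1]^Z,\ \sum_{u\in Z}a_i(u)x_u\ge\mu_i\ \text{ for all }i\in U\Big\}.$$

The point with all coordinates $p$ is feasible, and an optimal vertex has at most $|U|$ fractional coordinates. The support $A'$ of this vertex therefore has $|A'|\le pr+|U|$, and $a_i(A')\ge\mu_i$ for all $i\in U$. The set $Z'=A\cup A'$ has the required properties. ∎

We can now bound the MRR of the output.

**Theorem 1.** *For monotone submodular objectives under a cardinality constraint $r$ with $kr>d$, CO-RRM returns at most $k$ feasible sets with MRR at most*

$$1-\frac{\sigma^2}{4\cdot10^4\,\Lambda},\qquad\text{where }\sigma=1-\frac{d}{kr}.$$

*It uses $O(d^{t+1}\log(2dr))$ runs of the greedy algorithm, where $t=\min\{k,\lceil\sqrt d\rceil\}$, and polynomial additional time.*

*Proof.* There are at most $d^t$ sets $L$ in Step 2 of Stabilize, so the complexity follows from Lemmas 1 and 2. The blocks of each structure have total length at most

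$$\sum_G\big(2\phi_1(|G|)r+\theta|G|\big)\le2\theta kr+\theta d\le3\theta kr.$$

The whole list has length at most $d+6\theta kr=kr$, so $k$ segments suffice.

Every block has at most $r$ items and thus meets at most two segments. By subadditivity, one of them has at least half of the block's $f_i$-value. Some segment also contains $u_i$. Lemma 2 therefore gives, for every group $G$ of either structure and every $i\in G$,

$$\phi_1(|G|)f_i(Z_G)\le\frac4\theta\max_jf_i(Y_j).\tag{1}$$

Fix $\boldsymbol w\in\mathbb R^d_+$ and let $M=\max_jf_{\boldsymbol w}(Y_j)$. Write $v^{(1)}_i$ and $v^{(2)}_i$ for the values in $\mathcal P_1$ and $\mathcal P_2$. By (1),

$$w_iv^{(1)}_i\le4M/\theta\qquad\text{for every }i.\tag{2}$$

For $\mathcal P_2$ we distinguish two kinds of groups.

- If $\phi_2(|G|)<1$, then (1) gives $v^{(2)}_i\le\frac4\theta\sum_jf_i(Y_j)$ for $i\in G$. All such groups together contribute at most $4kM/\theta$ to $\sum_iw_iv^{(2)}_i$.
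- If $\phi_2(|G|)\ge1$, then $Z'_G=Z_G$, so $f_{\boldsymbol w}(Z_G)\le2M$. This group contributes at most $2\phi_2(|G|)M$.

Since $\sum_G\phi_2(|G|)=\theta k$, we obtain

$$\sum_iw_iv^{(2)}_i\le\frac{4kM}\theta+2\theta kM\le\frac{5kM}\theta.\tag{3}$$

Now take any $X\in\mathcal I$. Let $P$ consist of the $t-1$ objectives with the largest ratios $f_i(X)/v^{(2)}_i$. Lemma 1 for $\phi_2$ and (3) yield

$$\sum_{i\notin P}w_if_i(X)\le\frac{90\,d}{\theta kt}\cdot\frac{5kM}\theta=\frac{450\,d}{\theta^2t}M\le\frac{675\,\Lambda}{\theta^2}M,$$

because $d/t\le\max\{d/k,\sqrt d\}\le1.5\Lambda$. Lemma 1 for $\phi_1$ and (2) yield

$$\sum_{i\in P}w_if_i(X)\le\frac{4M}\theta\sum_{i\in P}\frac{f_i(X)}{v_i^{(1)}}\le\frac{360M}\theta\sum_{l=1}^{t-1}\Big(1+\frac d{\theta kl}\Big)\le\frac{360\,\Lambda}{\theta^2}M.$$

The last step uses $t-1\le\sqrt d$ and $\sum_{l<t}1/l\le\ln(2t-1)\le\ln2k$. Adding the two bounds and substituting $\theta=\sigma/6$ gives $f_{\boldsymbol w}(X)\le4\cdot10^4\,\Lambda M/\sigma^2$. ∎

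## Lower Bounds

All our hard instances have the same form. Given $\boldsymbol x_1,\dots,\boldsymbol x_N\in\mathbb R^d_+$, let

$$V=[N]\times[r],\qquad F(X)=\frac1r\sum_{(a,c)\in X}\boldsymbol x_a.$$

These objectives are modular, so they are in particular weighted coverage functions. The *pure* solution $\{a\}\times[r]$ attains $\boldsymbol x_a$. For every feasible $X$, the vector $F(X)$ is a *mixture*, meaning a vector $\sum_a\lambda_a\boldsymbol x_a$ with $\lambda_a\ge0$ and $\sum_a\lambda_a\le1$.

We call the family *$\eta$-hard* if, for any $k$ mixtures $\boldsymbol y_1,\dots,\boldsymbol y_k$, there are an index $a$ and a nonzero $\boldsymbol w\ge0$, supported within the support of $\boldsymbol x_a$, such that

$$\max_j\langle\boldsymbol w,\boldsymbol y_j\rangle\le\eta\,\langle\boldsymbol w,\boldsymbol x_a\rangle.$$

An $\eta$-hard family shows that $h(k,d,r)\le\eta$ for every $r$.

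### Two Simple Instances

**Lemma 3.** *The standard basis $\mathbf e_1,\dots,\mathbf e_d$ is $(k/d)$-hard. If $kr<d$, then any $k$ solutions of its instance have MRR $1$.*

*Proof.* The coordinates of $k$ mixtures sum to at most $k$. Hence some coordinate $i$ is at most $k/d$ in all of them, and we take $\boldsymbol w=\mathbf e_i$. If $kr<d$, then some type $i$ appears in none of the solutions, and $f_i$ vanishes on all of them. ∎

The same instance shows that the worst case of HS-RRM is trivial in our range.

**Proposition 1.** *For all $k<d$ and all $r$, there are a modular instance and an exact oracle on which HS-RRM has MRR $1$.*

*Proof.* In the instance of Lemma 3, every weighted sum is maximized by a pure solution, so let the oracle always return one. The output of HS-RRM consists of at most $k$ answers of the oracle to weighted sums. Some objective is zero on all of them. ∎

Every set of $r$ items in this instance is optimal for equal weights. For $d=r=2$ and $k=1$, one such set has MRR $1/2$. Thus the instance-wise guarantee in Theorem 1 of Wang, Zheng, and Meng (2023) needs an assumption on how ties are broken.

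**Lemma 4.** *For $k\le d$, there is a $(12/\sqrt d)$-hard family.*

*Proof.* For $d<4$, use Lemma 3. Otherwise, Bertrand's postulate gives a prime $q$ with $\sqrt d/2<q\le\sqrt d$. Identify $q^2$ of the coordinates with $\mathbb F_q^2$. Let the $\boldsymbol x_a$ be the indicator vectors of the graphs of the $q^3$ polynomials of degree at most $2$. Then $\langle\boldsymbol x_a,\boldsymbol x_a\rangle=q$, and $\langle\boldsymbol x_a,\boldsymbol x_{a'}\rangle\le2$ for $a\ne a'$.

Given mixtures $\boldsymbol y_j=\sum_a\lambda_{j,a}\boldsymbol x_a$, some $a$ satisfies $\sum_j\lambda_{j,a}\le k/q^3\le4/q$. For $\boldsymbol w=\boldsymbol x_a$ we get $\langle\boldsymbol w,\boldsymbol y_j\rangle\le2+4=6$ for all $j$. The ratio is at most $6/q\le12/\sqrt d$. ∎

### Harmonic Weights on a Sparse Hypergraph

The factor $\ln2k$ in Theorem 1 arises from summing $1/l$ over coalition sizes. We now construct an instance in which all these sizes matter simultaneously. Each vector has entries $1,\frac12,\dots,\frac1s$, so its total mass is about $\ln s$, but it has only $1/\tau$ entries of size at least $\tau$. We place the vectors so sparsely that mixing cannot pile their small entries up into many large ones.

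Let $s\ge8$, $N=ds^2$ and $H=\sum_{l=1}^s1/l$. For maps $\pi_1,\dots,\pi_N:[s]\to[d]$, define

$$\boldsymbol x_a=\sum_{l=1}^s\frac1l\,\mathbf e_{\pi_a(l)},\qquad n_a(B)=|\{l:\pi_a(l)\in B\}|.$$

**Lemma 5.** *The maps can be chosen so that*

*(i) $\sum_a(n_a(B)-2)_+\le2|B|$ for every $B\subseteq[d]$ with $|B|\le d/s^4$;*

*(ii) $\sum_a\boldsymbol x_a(W)\le NH/4$ for every $W\subseteq[d]$ with $|W|\le d/8$.*

*Proof.* Choose all $\pi_a(l)$ independently and uniformly.

For (i), fix $B$ of size $b$ with $1\le b\le d/s^4$, and put $\beta=sb/d\le s^{-3}$. Since $\Pr[n_a(B)=c]\le\beta^c/c!$,

$$\mathbb E\,\beta^{-(n_a(B)-2)_+}\le1+\sum_{c\ge3}\frac{\beta^2}{c!}\le e^{\beta^2}.$$

Moreover, $N\beta^2=s^4b^2/d\le b$. By independence and Markov's inequality, $B$ violates (i) with probability at most $e^b\beta^{2b}$. There are at most $(ed/b)^b=(es/\beta)^b$ sets of size $b$. So (i) fails with probability at most

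$$\sum_{b\ge1}(e^2/s^2)^b\le\sum_{b\ge1}8^{-b}=\frac17.$$

For (ii), let $D_i$ be the $i$-th coordinate of $\sum_a\boldsymbol x_a$. It has mean $NH/d$ and variance at most $(N/d)\sum_ll^{-2}\le2s^2$. With probability at least $1/2$, we therefore have $\sum_i(D_i-NH/d)^2\le4ds^2$. In that event, the Cauchy–Schwarz inequality gives, for all $W$ with $|W|\le d/8$,

$$\sum_{i\in W}D_i\le\frac{NH}8+2ds=\frac{NH}8+\frac{2N}s\le\frac{NH}4,$$

because $sH\ge16$. Both properties hold together with positive probability. ∎

Fix such maps. A mixture has mass at most $H$, so it trivially has at most $H/\tau$ coordinates of size at least $\tau$. The key step removes the factor $H$.

**Lemma 6.** *If $\tau\ge Hs^4/d$, then every mixture has at most $8/\tau$ coordinates of size at least $\tau$.*

*Proof.* Let $\boldsymbol y=\sum_a\lambda_a\boldsymbol x_a$ and $B=\{i:y_i\ge\tau\}$. Then $|B|\le H/\tau\le d/s^4$. Call a pair $(a,l)$ *large* if $\lambda_a/l\ge\tau/4$. There are at most $\sum_a4\lambda_a/\tau\le4/\tau$ large pairs. Obtain $B'$ from $B$ by deleting $\pi_a(l)$ for every large pair $(a,l)$.

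The contribution of index $a$ to $\boldsymbol y(B')$ is a sum of $n_a(B')$ terms $\lambda_a/l$. Each term is at most $\lambda_a$ and also at most $\tau/4$. Use the first bound for up to two terms and the second for the rest. By Lemma 5(i),

$$\tau|B'|\le\boldsymbol y(B')\le\sum_a\Big(2\lambda_a+\frac\tau4\,(n_a(B')-2)_+\Big)\le2+\frac\tau2|B'|.$$

Hence $|B'|\le4/\tau$ and $|B|\le8/\tau$. ∎

**Lemma 7.** *If $k\ge8^6$ and $s=\lfloor k^{1/6}\rfloor$, then this family is $\big(2304\,k/(d\ln k)\big)$-hard.*

*Proof.* Let $\boldsymbol y_1,\dots,\boldsymbol y_k$ be mixtures and put $\tau=64k/d$. Since $k\ge s^6$ and $H\le s$, Lemma 6 applies. Let $W$ be the set of coordinates on which some $\boldsymbol y_j$ is at least $\tau$. Then $|W|\le8k/\tau=d/8$. By Lemma 5(ii), at most $N/2$ indices $a$ have $\boldsymbol x_a(W)>H/2$.

Next, let $B_j$ be the set of coordinates on which $\boldsymbol y_j$ is at least $\tau/s$. Then

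$$|B_j|\le\frac{Hs}\tau\le\frac{ds^2}{64k}\le\frac d{s^4}.$$

By Lemma 5(i), at most $2|B_j|\le N/(32k)$ indices $a$ have $n_a(B_j)\ge3$. Over all $j$, this excludes at most $N/32$ indices.

Some index $a$ therefore satisfies both $\boldsymbol x_a(W)\le H/2$ and $n_a(B_j)\le2$ for all $j$. Let $\boldsymbol w$ be the indicator vector of $A=\pi_a([s])\setminus W$. Then $\langle\boldsymbol w,\boldsymbol x_a\rangle\ge H/2$.

On $A$, every coordinate of $\boldsymbol y_j$ is below $\tau$, and all but at most two are below $\tau/s$. Since $|A|\le s$, we get $\langle\boldsymbol w,\boldsymbol y_j\rangle\le3\tau$. The ratio is at most $6\tau/H=384k/(dH)$. Finally, $H\ge\ln(s+1)\ge(\ln k)/6$. ∎

Together, the three constructions match Theorem 1.

**Theorem 2.** *For all $1\le k\le d$ and $r\ge1$, there is an instance with modular objectives on which every set of at most $k$ feasible solutions has MRR at least $1-10^4/\Lambda$. If $kr<d$, there is one on which every such set has MRR $1$.*

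*Proof.* There is always a $\big(4608\,k/(d\ln2k)\big)$-hard family. For $k\ge8^6$ this follows from Lemma 7 and $\ln2k\le2\ln k$. For smaller $k$ it follows from Lemma 3 and $\ln2k<14$. Lemma 4 supplies a $(12/\sqrt d)$-hard family. The harder of the two is $(9216/\Lambda)$-hard. The last claim is part of Lemma 3. ∎

If $kr\ge(1+\varepsilon)d$, then $\sigma\ge\varepsilon/(1+\varepsilon)$. Theorems 1 and 2 then give $h(k,d,r)=\Theta(1/\Lambda)$ for fixed $\varepsilon$, which proves the table in the introduction.

The result also has a geometric form. Call a norm on $\mathbb R^d$ *monotone* if $\|\boldsymbol w\|$ is a nondecreasing function of $|w_1|,\dots,|w_d|$.

**Corollary 1.** *For $k\le d$ and every monotone norm on $\mathbb R^d$, there are $\boldsymbol y_1,\dots,\boldsymbol y_k\in\mathbb R^d_+$ such that*

$$\max_j\langle\boldsymbol y_j,\boldsymbol w\rangle\le\|\boldsymbol w\|\le O\Big(\sqrt d+\frac dk\log2k\Big)\max_j\langle\boldsymbol y_j,\boldsymbol w\rangle\qquad\text{for all }\boldsymbol w\in\mathbb R^d_+.$$

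*For all $k\le d$, this factor is optimal up to an absolute constant.*

*Proof.* By compactness, there are finitely many nonnegative vectors $\boldsymbol x_a$ in the dual unit ball with $\max_a\langle\boldsymbol x_a,\boldsymbol w\rangle\ge\|\boldsymbol w\|/2$ on $\mathbb R^d_+$. Apply Theorem 1 to their instance with $r=2d$. The vectors $F(Y_j)$ are mixtures, so they lie in the dual unit ball and satisfy both inequalities.

For optimality, take the family from Theorem 2 and let $U$ be the union of its supports. Define

$$\|\boldsymbol w\|=\max\Big\{\max_a\langle\boldsymbol x_a,|\boldsymbol w|\rangle,\ \max_{i\notin U}|w_i|\Big\}.$$

Suppose $\langle\boldsymbol y_j,\boldsymbol w\rangle\le\|\boldsymbol w\|$ for all $\boldsymbol w\ge0$. By the minimax theorem, $\boldsymbol y_j$ is coordinatewise at most some mixture on $U$. Hardness of the family then gives a nonzero $\boldsymbol w\ge0$ with $\max_j\langle\boldsymbol y_j,\boldsymbol w\rangle\le(10^4/\Lambda)\|\boldsymbol w\|$. ∎

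## Conclusion

We determined, up to constant factors, the worst-case happiness ratio of $k\le d$ solutions for monotone submodular objectives under a cardinality constraint, outside the window $d\le kr<(1+\varepsilon)d$. The constants were not optimized, and we make no claim about empirical performance. The existence bound also holds for XOS objectives, that is, maxima of nonnegative additive functions. It suffices to replace the greedy algorithm by exhaustive search and, in Lemma 2, to take for $a_i$ an additive function that attains $f_i(Z)$.

Two questions remain open. First, inside the window, packing $u_1,\dots,u_d$ into the $k$ solutions gives $h(k,d,r)\ge1/(kr)$, but we do not know the exact order. Second, CO-RRM runs in polynomial time when $k$ or $d$ is fixed, and we do not know whether its guarantee can be reached in polynomial time when both grow.

## References

Balcan, M.-F.; and Harvey, N. J. A. 2011. Learning Submodular Functions. In *STOC*.

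Barvinok, A. 2014. Thrifty Approximations of Convex Bodies by Polytopes. *Int. Math. Res. Not.* arXiv:1206.3993.

Fain, B.; Munagala, K.; and Shah, N. 2018. Fair Allocation of Indivisible Public Goods. In *EC*.

Feng, C.; and Qian, C. 2021. Multi-Objective Submodular Maximization by Regret Ratio Minimization with Theoretical Guarantee. In *AAAI*, 12302–12310.

Gupta, S.; Moondra, J.; and Singh, M. 2025. Provably Small Portfolios for Multiobjective Optimization with Application to Subsidized Facility Location. arXiv:2510.20555.

Helfrich, S.; Ruzika, S.; and Thielen, C. 2023. Efficiently Constructing Convex Approximation Sets in Multiobjective Optimization Problems. arXiv:2305.15166.

Jiang, Z.; Munagala, K.; and Wang, K. 2020. Approximately Stable Committee Selection. In *STOC*. arXiv:1910.14008.

Krause, A.; McMahan, H. B.; Guestrin, C.; and Gupta, A. 2008. Robust Submodular Observation Selection. *J. Mach. Learn. Res.*, 9: 2761–2801.

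Nanongkai, D.; Das Sarma, A.; Lall, A.; Lipton, R. J.; and Xu, J. 2010. Regret-Minimizing Representative Databases. *Proc. VLDB Endow.*, 3(1): 1114–1124.

Nemhauser, G. L.; Wolsey, L. A.; and Fisher, M. L. 1978. An Analysis of Approximations for Maximizing Submodular Set Functions—I. *Math. Program.*, 14(1): 265–294.

Nisan, N.; and Wigderson, A. 1994. Hardness vs Randomness. *J. Comput. Syst. Sci.*, 49(2): 149–167.

Soma, T.; and Yoshida, Y. 2017. Regret Ratio Minimization in Multi-Objective Submodular Function Maximization. In *AAAI*, 905–911.

Tsang, A.; Wilder, B.; Rice, E.; Tambe, M.; and Zick, Y. 2019. Group-Fairness in Influence Maximization. In *IJCAI*, 5997–6005.

Wang, Y.; Zheng, J.; and Meng, F. 2023. Improved Algorithm for Regret Ratio Minimization in Multi-Objective Submodular Maximization. In *AAAI*. doi:10.1609/aaai.v37i10.26472.
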